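\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\E}[1]{\mathbb{E}\left\{#1\right\}}
\renewcommand{\Pr}[1]{\mathsf{Pr}\left\{#1\right\}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Residual relaxation and closed-loop chance constraints\\ in measured-state stochastic MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies stochastic model predictive control (SMPC) schemes that start every prediction from the measured state and relax the constraints to remain feasible. The plant is linear, the noise is i.i.d.\ with zero mean and finite variance, and the constraints contain an ellipsoidal tube of the LQR loop.
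First, we show that the convergence theorem of Fiacchini, Mammarella and Dabbene does not hold as stated: if the noise, propagated one step by the LQR loop, is unbounded, the expected relaxation stays away from zero.
Second, we replace it with a theorem that needs none of its additional matrix inequalities. For every horizon and finite penalty weight, the state approaches the LQR trajectory geometrically in mean square, up to an explicit residual that also bounds the expected relaxation. For small nondegenerate Gaussian noise, we find the exact exponent of the asymptotic gap between the MPC and LQR value functions.
Last, we obtain closed-loop guarantees for the \emph{unrelaxed} constraints. Suppose that the input set is bounded, the tube has the Chebyshev radius for the level $\varepsilon$, and the relaxation is minimal and decays geometrically along the horizon. Then, from any state that needs no relaxation, state and input constraints hold jointly with probability at least $1-\varepsilon$ at each later time, although the controller has no memory. The unmodified scheme has the same property, from states where it uses no relaxation, if its state radius does not exceed its input radius.
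\end{abstract}

\section{INTRODUCTION}

Stochastic MPC allows constraints to be violated with a prescribed probability. If the disturbances are bounded, robust tightening keeps the online problem feasible at the measured state, and closed-loop constraint satisfaction and convergence can be established \cite{lorenzen,munoz}. If they are unbounded, the state can leave the feasible region. The literature offers two broad responses.

The first gives the controller a memory. The nominal state may be reset to its previous prediction \cite{hewing18} or interpolated between that prediction and the measurement \cite{kohler22}. Both choices give closed-loop chance constraints for unimodal noise and symmetric tubes. Indirect feedback \cite{hewing20} keeps the measurement out of the constraints, while the schemes in \cite{yan,bartos} update the required probabilities from the previous plan. These guarantees start from an initially feasible problem, as do the recent ones for nonlinear dynamics, hard input bounds and risk constraints \cite{kohler24,karam,schiessl}.

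The second response softens the problem, so that it can be solved at every measured state. Closed-loop chance constraints are then generally lost \cite[Section I]{bartos}. Indeed, the probabilities predicted at one instant need not survive later restarts of the tube \cite[Section IV]{kohler22}. Penalizing a mismatch in the initial condition gives input-to-state stability and bounds on the cumulative violation \cite{kohlersoft}. Scenario MPC also uses the measured state, and bounds the frequency of violations provided that the problem stays feasible \cite{schildbach}.

The closest work is the measured-state scheme of Fiacchini, Mammarella and Dabbene \cite{fmd}. It inflates ellipsoidal constraints by a penalized factor $\gamma\ge1$, and its probabilistic guarantees concern the predicted trajectories and the inflated sets. Its main result \cite[Theorem 3]{fmd} asserts that the optimal cost satisfies\footnote{As in the proofs of \cite{fmd}, expectations are taken over the future disturbances.}
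\begin{equation}\label{eq:claim}
\E{J_N^\star(x_{k+1})\,|\,x_k}-J_N^\star(x_k)\le\tr(P\Gamma_w)-l(x_k,u_k).
\end{equation}
Under two further matrix inequalities, it also asserts a geometric bound on the expected cost, convergence of the mean state to the LQR region, and $\E{\gamma^\star(x_k)}\to1$.

We show that \eqref{eq:claim} and the last limit are false in general, including in the example of \cite{fmd} (Proposition~\ref{prop:no}). In the image used there, a repaired tire can be punctured again. One should therefore ask how large the relaxation remains, and how often it is needed.

Theorem~\ref{th:desc} answers the first question for the unmodified scheme, under its basic design conditions alone. It gives a valid descent inequality and geometric convergence to the LQR trajectory, up to a residual determined by the tail of the stationary LQR state. It also gives a lower bound, whose exponent matches for small Gaussian noise.

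Theorem~\ref{th:cc} answers the second. We keep the cost and the tube of \cite{fmd}, constrain the first input as well, and let the relaxation decay geometrically along the horizon. For a bounded input set, the minimal relaxation is then dominated by the workload of a queue. With the Chebyshev radius of \cite{fmd}, that queue, started empty, is busy with probability at most $\varepsilon$. The original chance constraints follow, conditioned on any measured state that needs no relaxation. If the state set is also bounded, a finite penalty weight $\eta$ can be used at the price of a margin of order $1/\eta$. The unmodified scheme is covered when its state radius does not exceed its input radius. To our knowledge, chance constraints at each time have not previously been proved for a memoryless, globally feasible SMPC with only a variance bound on the noise.

Several tools are borrowed. The shifted candidate is that of \cite{fmd}, and the parametrization around the LQR law is classical \cite{chisci}. The geometric weights describe how a mismatch in the initial state propagates, and are in this sense related to \cite{kohlersoft}. Minimizing the slack before the cost is also known, see e.g.\ \cite{wabersich}. The queueing estimate is a form of the maximal ergodic inequality and uses the arguments of Lindley and Loynes \cite{lindley,loynes}.

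Section~\ref{sec:prob} states the problem, and Section~\ref{sec:tight} defines the two relaxation profiles. The main results are in Section~\ref{sec:main}. Section~\ref{sec:pract} relates the tube radius to the violation level, Section~\ref{sec:num} evaluates the bounds on an example, and Section~\ref{sec:concl} concludes. Proofs are collected in the Appendix.

{\small\medskip\noindent\textbf{Notation.} We write $\N_a^b=\{a,\dots,b\}$, $t_+=\max\{t,0\}$ and $\|x\|_W^2=x^\top Wx$. Bold letters denote sequences over the horizon, and $w$ is a generic copy of the noise. The Euclidean norm of a standard Gaussian vector in $\R^n$ is denoted by $\chi_n$.}

\section{PROBLEM FORMULATION}\label{sec:prob}

The plant is
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\R^n,\quad u_k\in\R^m,
\end{equation}
where $x_0$ is deterministic and the $w_k$ are i.i.d.\ with zero mean and covariance $\Gamma_w$. The state and the input should lie in given sets $\X$ and $\U$ with probability at least $1-\varepsilon$.

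The stage cost is $l(x,u)=\|x\|_Q^2+\|u\|_R^2$, with $Q\succeq0$ and $R\succ0$. Let $P\succ0$ be the stabilizing solution of the Riccati equation, and set $S=R+B^\top PB$, $K=-S^{-1}B^\top PA$ and $A_K=A+BK$. Then $P\succeq Q$ and
\begin{equation}\label{eq:square}
l(x,u)+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u-Kx\|_S^2 .
\end{equation}
As in \cite{fmd}, fix $W_x\succ0$ and $\lambda\in(0,1)$ such that
\begin{equation}\label{eq:lmi}
A_KW_xA_K^\top\preceq\lambda^2W_x,\qquad\Gamma_w\preceq(1-\lambda)^2W_x .
\end{equation}
Distances are measured in the norm $|x|\doteq\|x\|_{W_x^{-1}}$. By \eqref{eq:lmi}, $|A_Kx|\le\lambda|x|$ and $\E{|w|^2}\le n(1-\lambda)^2$. Given $\rho>0$, the tube has radius
\[
\tau_\ell\doteq\rho(1-\lambda^\ell)
\]
at stage $\ell$. We set $\tau\doteq\tau_1$, so that $\tau_{\ell+1}=\tau_\ell+\lambda^\ell\tau$.

\section{Constraint tightening and relaxation profiles}\label{sec:tight}

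\subsection{Description of the constraints}

The following assumption holds throughout.

\begin{assumption}\label{as:g}
There are convex, globally Lipschitz functions $g_x,g_u$ and a number $r\ge\rho$ such that $\{g_x\le0\}\subseteq\X$, $\{g_u\le0\}\subseteq\U$, $g_x(0)\le-r$, $g_u(0)\le-r$ and, for all $x,u,e$,
\[
g_x(x+e)\le g_x(x)+|e|,\qquad g_u(u+Ke)\le g_u(u)+|e| .
\]
\end{assumption}

The design in \cite{fmd} corresponds to
\begin{equation}\label{eq:ell}
g_x(x)=|x|-r_x,\qquad g_u(u)=\|u\|_{W_u^{-1}}-r_u,\qquad r=\min\{r_x,r_u\},
\end{equation}
with $K^\top W_u^{-1}K\preceq W_x^{-1}$. The condition $r\ge\rho$ is required there too.

\begin{remark}[Polytopes]
No ellipsoidal approximation of $\X$ and $\U$ is necessary. For $\X=\{x:f_j^\top x\le1\ \forall j\}$, take $g_x(x)=\max_j(f_j^\top x-1)/\|f_j\|_{W_x}$. A polytope $\U$ is treated likewise, with positive denominators no smaller than $\|K^\top f_j\|_{W_x}$.
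\end{remark}

\subsection{Measured-state SMPC algorithm}

For a horizon $N\ge1$, a weight $\eta>0$ and a state $x$, consider the convex problem
\begin{subequations}\label{eq:mpc}
\begin{align}
J_N^\star(x)=\min_{\mathbf z,\mathbf v,\,s\ge0}\quad&\sum_{\ell=0}^{N-1}l(z_\ell,v_\ell)+\|z_N\|_P^2+\eta s\\
\text{s.t.}\quad&z_0=x,\quad z_{\ell+1}=Az_\ell+Bv_\ell,\\
&g_x(z_\ell)+\tau_\ell\le\omega^x_\ell s,\qquad\ell\in\N_1^{N-1},\label{eq:cx}\\
&g_u(v_\ell)+\tau_\ell\le\omega^u_\ell s,\qquad\ell\in\N_{\ell_0}^{N-1},\\
&|z_N|-r+\tau_N\le\omega_Ns .\label{eq:cf}
\end{align}
\end{subequations}
We study two choices of the weights.

\medskip\noindent\textit{Scheme U (uniform profile).} Use \eqref{eq:ell}, $\ell_0=1$, $\omega_\ell^x=\lambda r_x/r$, $\omega_\ell^u=\lambda r_u/r$ and $\omega_N=\lambda$. With
\[
\gamma=1+\lambda s/r,
\]
this is Problem (34) of \cite{fmd}, whose penalty weight is our $\eta r/\lambda$. That problem has two factors $\gamma_x,\gamma_u$ and penalizes only their maximum, so both can be set equal to $\gamma=\max\{\gamma_x,\gamma_u\}$.

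\medskip\noindent\textit{Scheme G (geometric profile).} Use any $g_x,g_u$ satisfying Assumption~\ref{as:g}, $\ell_0=0$, $\omega_\ell^x=\omega_\ell^u=\lambda^\ell$ and $\omega_N=\lambda^N$. If $\U$ is bounded we also allow $\eta=\infty$, which means that $s$ is minimized first and the quadratic cost second.

\medskip\noindent\textsc{Offline.} Choose $W_x,\lambda,\rho,g_x,g_u,r$ as above, and fix $N$, $\eta$ and the profile.

\noindent\textsc{Online.} At time $k$, solve \eqref{eq:mpc} with $x=x_k$ and apply $u_k=v_0^\star$.

\medskip
Problem \eqref{eq:mpc} is feasible at every $x$. To analyze it, let $c_\ell=v_\ell-Kz_\ell$ and $\|\cb\|^2=\sum_{\ell<N}\|c_\ell\|_S^2$. By \eqref{eq:square}, the quadratic cost equals $\|x\|_P^2+\|\cb\|^2$. Divide each left-hand side in \eqref{eq:cx}--\eqref{eq:cf} by its weight, and let $\Psi(x,\cb)$ be the largest of these ratios. For $\eta<\infty$, the gap between the MPC and LQR value functions is
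\begin{equation}\label{eq:G}
G(x)\doteq J_N^\star(x)-\|x\|_P^2=\min_{\cb}\big\{\|\cb\|^2+\eta\Psi(x,\cb)_+\big\}.
\end{equation}
The minimizer $\cb^\star(x)$ is unique and continuous in $x$, and the optimal relaxation is $s^\star(x)=\Psi(x,\cb^\star(x))_+$. For $\eta=\infty$, boundedness of $\U$ makes the sublevel sets of $\Psi(x,\cdot)$ compact. The solution then exists, is unique, and is measurable as the pointwise limit of the solutions for finite $\eta$.

\section{Properties of the closed loop}\label{sec:main}

Let $\Oc\doteq\{x:\Psi(x,0)\le0\}$ be the set of states where the LQR plan needs no relaxation. We begin with the deterministic properties of \eqref{eq:mpc}.

\begin{lemma}\label{lem:basic}
Both schemes have the following properties.
\begin{enumerate}
\item[(i)] $\Psi$ is convex, and $\Psi(x,\cb)-\Psi(x',\cb')\le|x-x'|+L\|\cb-\cb'\|$ for some $L>0$ independent of $\eta$.
\item[(ii)] $\Psi(0,0)<0$. The set $\Oc$ is closed and convex, and contains $\{|x|\le r\}$. On $\Oc$, $\cb^\star=0$ and $s^\star=0$. If $\eta<\infty$, then $G(x)\le\eta\dist(x,\Oc)$ and $\|\cb^\star(x)\|\le\eta L$ for all $x$.
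\item[(iii)] Let $s=\Psi(x,\cb)_+$, $x^+=A_Kx+Bc_0+w$ and $\cb^+=(c_1,\dots,c_{N-1},0)$. Then
\begin{equation}\label{eq:shiftU}
\Psi(x^+,\cb^+)\le s+(|w|-\tau)_+ .
\end{equation}
For Scheme G, moreover,
\begin{equation}\label{eq:shiftG}
\max\{\Psi(x^+,\cb^+),\,g_x(x^+)\}\le\lambda s+|w|-\tau .
\end{equation}
\end{enumerate}
\end{lemma}
See Appendix~\ref{app:basic} for the proof. The next result, proved in Appendix~\ref{app:no}, shows that any convergence theorem for Scheme U must allow a residual.

\begin{proposition}[Persistent relaxation]\label{prop:no}
Consider Scheme U, and suppose that $A_Kw$ has unbounded support. There is $\pi_0>0$ such that $\Pr{s^\star(x_k)\ge1}\ge\pi_0$ for all $x_0$ and all $k\ge1$. Hence $\E{\gamma^\star(x_k)}\ge1+\lambda\pi_0/r$. Moreover, \eqref{eq:claim} fails at $x_k=0$.
\end{proposition}

The argument in \cite{fmd} bounds each constraint of the shifted plan in expectation. The relaxation factor, however, is a maximum over these constraints and the constant $1$, and expectation cannot be exchanged with that maximum.

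\subsection{Descent and convergence}

We compare $x_k$ with the LQR trajectory driven by the same noise,
\[
y_0=0,\qquad y_{k+1}=A_Ky_k+w_k,
\]
which converges in law to $y_\infty\doteq\sum_{i\ge0}A_K^iw_i$. The signed distance to $\Oc$ is
\[
d(y)\doteq\sup_{\|f\|_{W_x}=1}\ \inf_{x\in\Oc}f^\top(y-x),
\]
with $d\equiv-\infty$ if $\Oc=\R^n$. It is convex and satisfies $d(y+e)\le d(y)+|e|$, $d(y)_+=\dist(y,\Oc)$ and $d(y)\le|y|-r$. The noise enters the residual terms through
\[
\nu\doteq\E{(|w|-\tau)_+},\qquad T(\Delta)\doteq\E{(d(y_\infty)+\Delta)_+}.
\]
Finally, take $\beta>0$ such that $|Bc|\le\beta\|c\|_S$ for all $c$, and set
\[
h\doteq\frac{(1-\lambda)^2}{\beta^2},\qquad\alpha\doteq\frac{1+\lambda}{2(1-\lambda)} .
\]

\begin{theorem}\label{th:desc}
Consider \eqref{eq:sys} under \eqref{eq:lmi} and Assumption~\ref{as:g}, controlled by Scheme U or G with any $N\ge1$ and $\eta\in(0,\infty)$, from any $x_0$. Then
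\begin{equation}\label{eq:desc}
\E{J_N^\star(x_{k+1})\,|\,x_k}-J_N^\star(x_k)\le\tr(P\Gamma_w)+\eta\nu-l(x_k,u_k).
\end{equation}
Choose any $\Delta>0$ with $h\Delta^2\ge2\eta\nu$, and let $\mu\doteq\big(2\alpha+\frac{\eta}{2h\Delta}\big)^{-1}\in(0,1)$. The sequence $V_k\doteq\E{G(x_k)+\alpha h|x_k-y_k|^2}$ satisfies
\begin{equation}\label{eq:conv}
V_k\le(1-\mu)^kV_0+(1+1/\mu)\,\eta\,T(\Delta),
\end{equation}
and the average cost satisfies
\begin{equation}\label{eq:avg}
\limsup_{k\to\infty}\frac1k\sum_{j<k}\E{l(x_j,u_j)}\le\tr(P\Gamma_w)+2\eta T(\Delta).
\end{equation}
Conversely, for every $\xi>0$ there is $C_\xi>0$, independent of $x_0$ and of the law of $w$, such that
\begin{equation}\label{eq:low}
\limsup_{k\to\infty}\E{G(x_k)}\ge C_\xi\,\Pr{y_\infty\notin(1+\xi)\Oc}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:desc}. An admissible $\Delta$ always exists, so its choice places no condition on the design. The rate $\mu$ does not depend on $N$, and neither does the estimate $T(\Delta)\le\E{(|y_\infty|-r+\Delta)_+}$.

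Inequality \eqref{eq:conv} bounds the three quantities considered in \cite[Theorem 3]{fmd}, because
\[
\E{s^\star(x_k)}\le\frac{V_k}{\eta},\qquad|\E{x_k}|^2\le\frac{V_k}{\alpha h},\qquad J_N^\star(x_k)\le G(x_k)+2\|x_k-y_k\|_P^2+2\|y_k\|_P^2 .
\]
If $|w|\le\tau$ almost surely and $r>\rho$, then $\nu=0$ and $T(r-\rho)=0$. In that case \eqref{eq:claim} and the limits asserted in \cite{fmd} do hold. For Gaussian noise, the upper and lower bounds have the same exponent, as proved in Appendix~\ref{app:exp}.

\begin{corollary}[Exact exponent]\label{cor:exp}
Fix a design as in Theorem~\ref{th:desc} with $\Oc\ne\R^n$. Let $w\sim\mathcal N(0,\sigma^2\Gamma)$ with $\Gamma\succ0$, and let $\Sigma=A_K\Sigma A_K^\top+\Gamma$. Then
\[
\lim_{\sigma\to0}\sigma^2\log\Big(\limsup_{k\to\infty}\E{G(x_k)}\Big)=-I,\qquad I\doteq\inf_{y\notin\Oc}\tfrac12y^\top\Sigma^{-1}y>0 .
\]
\end{corollary}

\subsection{Closed-loop chance constraints}

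The violation level will be expressed through the buffered probability of exceedance \cite{mafusalov} of $|w|$,
\[
p(t)\doteq\inf_{q<t}\frac{\E{(|w|-q)_+}}{t-q},\qquad t\in\R .
\]
Section~\ref{sec:pract} shows that $p(\tau)\le n/\rho^2$. Inequality \eqref{eq:shiftG} suggests comparing the relaxation with a queue that receives the load $|w_k|$ and serves $\tau$ at each step.

\begin{lemma}\label{lem:queue}
Let $\theta\in(0,1]$, let $M_0\ge0$ be deterministic, and let $M_{k+1}=(\theta M_k+|w_k|-\tau)_+$. For all $k\ge1$,
\[
\Pr{M_k>\theta^kM_0}\le p(\tau),\qquad\Pr{M_k>0}\le p(\tau-\theta^kM_0).
\]
Moreover, $\limsup_k\frac1k\#\{j\in\N_1^k:M_j>0\}\le p(\tau)$ almost surely.
\end{lemma}
A proof is included in Appendix~\ref{app:queue}. For bounded $\X$ and $\U$, define
\[
\bar J\doteq\lambda^{-2}\sup_{u\in\U}\|u\|_R^2+(N-1)\sup_{\X\times\U}l+\sup_{x\in\X}\|x\|_P^2 .
\]

\begin{theorem}\label{th:cc}
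Consider \eqref{eq:sys} under \eqref{eq:lmi} and Assumption~\ref{as:g}, with any $N\ge1$ and $x_0$, in one of the following cases.
\begin{enumerate}
\item[(a)] Scheme G, with $\eta=\infty$ and $\U$ bounded.
\item[(b)] Scheme G, with $\eta<\infty$ and $\X,\U$ bounded.
\item[(c)] Scheme U, with $\eta<\infty$ and $r_x\le r_u$.
\end{enumerate}
In cases (a) and (c), set $\delta=0$ and $D=s^\star$. In case (b), set $\delta=\bar J/\eta$ and $D=(G/\eta-\delta)_+$. Let $F_k\doteq\max\{s^\star(x_k),g_x(x_k)\}$.

There is $\theta\in[\lambda,1)$, independent of $\eta$ and of the law of $w$, and equal to $\lambda$ in cases (a) and (c), such that for all $k\ge0$ and $i\ge1$
\begin{align}
\Pr{F_{k+i}>\delta+\theta^iD(x_k)\,|\,x_k}&\le p(\tau),\label{eq:cc1}\\
\Pr{F_{k+i}>\delta\,|\,x_k}&\le p\big(\tau-\theta^iD(x_k)\big),\label{eq:cc2}\\
\E{(F_{k+i}-\delta)_+\,|\,x_k}&\le\theta^iD(x_k)+\nu/(1-\theta).\label{eq:cc3}
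\end{align}
Almost surely,
\begin{equation}\label{eq:cc4}
\limsup_{k\to\infty}\tfrac1k\#\{j\in\N_1^k:F_j>\delta\}\le p(\tau).
\end{equation}
In all cases, $F_k\le\delta$ implies $g_u(u_k)\le\delta$. In cases (a) and (b), $D(x)=0$ whenever \eqref{eq:mpc} is feasible at $x$ with $s=0$.
\end{theorem}

The proof is in Appendix~\ref{app:cc}. These bounds concern the realized trajectory, with the problem solved again at every step. When $\delta=0$ and $p(\tau)\le\varepsilon$, inequality \eqref{eq:cc1} says that the $(1-\varepsilon)$-quantile of the relaxation tends to zero at rate $\lambda$ from every initial state. This is a valid form of the assertion that the need for relaxation vanishes. The level $p(\tau)$ depends neither on the horizon nor on the number of constraints.

\begin{remark}\label{rem:c}
In case (c), Theorem~\ref{th:cc} also holds with $D(x)=(|x|-r)_+$ and with $\tau$ replaced by $(1-\lambda)r\ge\tau$ in the bounds. This is shown at the end of Appendix~\ref{app:cc}.
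\end{remark}

\section{Tube radius and probabilistic bounds}\label{sec:pract}

\subsection{Explicit violation levels}

\begin{proposition}\label{prop:p}
For every $t>0$, $p(t)\le n(1-\lambda)^2/t^2$. In particular, $p(\tau)\le n/\rho^2$. If $w$ is Gaussian, then also $p(\tau)\le\mathrm e\cdot\Pr{\chi_n>\rho}$.
\end{proposition}

The proof is in Appendix~\ref{app:p}. Thus the distribution-free radius $\rho=\sqrt{n/\varepsilon}$, used in \cite{fmd} for the predictions, is sufficient for the closed loop. For Gaussian noise, it suffices to compute the quantile at the level $\varepsilon/\mathrm e$.

\begin{corollary}[Original constraints]\label{cor:cc}
Suppose that $p(\tau)\le\varepsilon$, for instance because $\rho^2\ge n/\varepsilon$. In cases (a) and (c), if $s^\star(x_k)=0$, then
\begin{equation}\label{eq:orig}
\Pr{x_{k+i}\in\X,\ u_{k+i}\in\U\,|\,x_k}\ge1-\varepsilon\qquad\text{for all }i\ge1 .
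\end{equation}
In case (b), suppose that $\delta=\bar J/\eta\le r-\rho$, and run the scheme with $(g_x+\delta,g_u+\delta,r-\delta)$ in place of $(g_x,g_u,r)$. Then \eqref{eq:orig} holds whenever this problem is feasible at $x_k$ with $s=0$.
\end{corollary}

This is \eqref{eq:cc2} with $D(x_k)=0$. In case (b), the modified data satisfy Assumption~\ref{as:g} and leave $\bar J$ unchanged. The guarantee applies afresh at every measured state meeting its hypothesis, whatever happened before.

\subsection{Tightness of the level}

For $n=1$ and every $\lambda$, the level $\varepsilon=1/\rho^2$ cannot be lowered by a factor greater than $1+\varepsilon$. To see this, take $A=B=W_x=1$, $Q=W_u=(1-\lambda)^2$ and $R=\lambda$, so that $P=1-\lambda$ and $A_K=\lambda$. Let $\X=[-\rho,\rho]$ and $\U=[-\tau,\tau]$. Then $r_x=r_u=\rho$, and $x_0=\rho$ belongs to $\Oc$.

For $b>\tau$, let $w=b$ with probability $(1-\lambda)^2/((1-\lambda)^2+b^2)$, and $w=-(1-\lambda)^2/b$ otherwise. This noise has zero mean and variance $(1-\lambda)^2$. Every $u_0\in\U$ gives $x_1\ge\rho-\tau+w$, so $x_1\notin\X$ when $w=b$. As $b\downarrow\tau$, the probability of $w=b$ tends to $\varepsilon/(1+\varepsilon)$. This lower bound applies to every controller whose first input is admissible.

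\section{Numerical example}\label{sec:num}

We evaluate the bounds on the double integrator of \cite[Section 6]{fmd}, using the rounded data reported there. No simulation is involved. The noise is nondegenerate Gaussian, and $n=2$, $\lambda=0.7503$, $\rho=2.146$, $r_x=12.101$, $r_u=21.145$. The penalty weight $10^5$ corresponds to $\eta\approx6200$, and the reported matrices give $\beta^2\approx0.0241$ and $h\approx2.58$.

The hypotheses of \cite[Theorem 3]{fmd} are verified there for this example. Since $A_K\ne0$, Proposition~\ref{prop:no} applies and contradicts its conclusion. On the other hand,
\[
\nu\le(1-\lambda)\int_\rho^\infty\mathrm e^{-t^2/2}\,dt<0.01,
\]
so $\Delta=7.1$ is admissible, with $1/\mu\approx176$. The covariance of $y_\infty$ is at most $\varsigma W_x$, where $\varsigma=(1-\lambda)/(1+\lambda)<0.1427$. Hence $T(\Delta)\le\int_5^\infty\mathrm e^{-t^2/(2\varsigma)}dt<10^{-39}$, and
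\[
0<\liminf_{k\to\infty}\E{\gamma^\star(x_k)-1}\le\limsup_{k\to\infty}\E{\gamma^\star(x_k)-1}<10^{-37}.
\]
The residual is far too small to appear in simulations. Moreover, $r_x\le r_u$. By Remark~\ref{rem:c} and Proposition~\ref{prop:p}, from any $|x_0|\le r_x$ the unmodified controller violates the original state or input constraints with probability at most $2/r_x^2<0.014$ at each time.

\section{Conclusion and future works}\label{sec:concl}

Under unbounded noise, the relaxation of a measured-state SMPC need not vanish in expectation. We have bounded what remains, for every horizon and finite penalty weight. In the cases of Theorem~\ref{th:cc}, we have also bounded how often the constraints are violated, and obtained closed-loop chance constraints from a static state feedback.

Some limitations remain. For the uniform profile with $r_u<r_x$, Theorem~\ref{th:desc} applies, but we do not know whether \eqref{eq:orig} holds. The exponent in Corollary~\ref{cor:exp} is exact for $G$, and gives only an upper bound for the relaxation alone. Input constraints hold in probability and are not hard bounds. Finally, the tube inherited from \cite{fmd} can be wider than the covariance-based tubes available to controllers with memory \cite{hewing20}. It would be useful to know how much of this difference a memoryless controller can recover.

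\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:basic}}\label{app:basic}

(i) The variables $z_\ell,v_\ell$ are linear in $(x,\cb)$, so $\Psi$ is convex and globally Lipschitz. Replacing $x$ by $x+e$ adds $A_K^\ell e$ to $z_\ell$ and $KA_K^\ell e$ to $v_\ell$. A left-hand side at stage $\ell$ therefore grows by at most $\lambda^\ell|e|$. In both schemes its weight is at least $\lambda^\ell$, which gives the constant $1$ in $x$.

(ii) Assumption~\ref{as:g} gives
\begin{equation}\label{eq:term}
g_x(z)\le|z|-r,\qquad g_u(Kz)\le|z|-r .
\end{equation}
For $\cb=0$, each left-hand side at stage $\ell$ is thus at most $\lambda^\ell|x|-r+\tau_\ell\le\lambda^\ell(|x|-r)$. This proves $\Psi(0,0)<0$ and $\{|x|\le r\}\subseteq\Oc$. The set $\Oc$ is closed and convex by (i), and on it the plan $\cb=0$, $s=0$ is optimal. For $\eta<\infty$, comparison with $\cb=0$ gives
\[
\|\cb^\star\|^2+\eta s^\star=G(x)\le\eta\Psi(x,0)_+ .
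\]
By (i), the right-hand side is at most $\eta\dist(x,\Oc)$. It is also at most $\eta(s^\star+L\|\cb^\star\|)$, whence $\|\cb^\star\|\le\eta L$.

(iii) Extend the plan by $v_N=Kz_N$ and $z_{N+1}=A_Kz_N$. The trajectory generated by $(x^+,\cb^+)$ is
\[
z_\ell^+=z_{\ell+1}+A_K^\ell w,\qquad v_\ell^+=v_{\ell+1}+KA_K^\ell w .
\]
For $\ell\in\N_0^{N-1}$,
\begin{equation}\label{eq:stage}
g_x(z^+_\ell)+\tau_\ell\le g_x(z_{\ell+1})+\tau_{\ell+1}+\lambda^\ell(|w|-\tau),
\end{equation}
and likewise for $g_u(v_\ell^+)$. If $\ell+1<N$, the first two terms on the right are bounded by the old constraint at stage $\ell+1$. If $\ell+1=N$, they are bounded by $\omega_Ns$, using \eqref{eq:term} and \eqref{eq:cf}. For the terminal constraint, $r-\tau_N\ge\rho\lambda^N$ gives
\[
|z_N^+|-r+\tau_N\le\lambda\omega_Ns+\lambda^N|w|-(1-\lambda)(r-\tau_N)\le\lambda\omega_Ns+\lambda^N(|w|-\tau).
\]
Hence every new constraint, at stage $\ell$ and with weight $\omega$, has left-hand side at most $\omega's+\lambda^\ell(|w|-\tau)$ for a coefficient $\omega'$ read from these bounds.

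In Scheme U, $\omega'\le\omega$ and $\lambda^\ell\le\omega$, which gives \eqref{eq:shiftU}. In Scheme G, $\omega=\lambda^\ell$ and $\omega'=\lambda^{\ell+1}$, which gives the bound on $\Psi$ in \eqref{eq:shiftG}, and hence \eqref{eq:shiftU}. The bound on $g_x(x^+)$ is \eqref{eq:stage} with $\ell=0$. \qed

\section{Proof of Proposition \ref{prop:no}}\label{app:no}

By Lemma~\ref{lem:basic}, $s^\star(x)\ge\Psi(x,0)-\eta L^2$. The state constraint at stage $1$ (the terminal one if $N=1$) bounds $\Psi(x,0)$ from below by an increasing affine function of $|A_Kx|$. So there is $b>0$ such that $|A_Kx|>b$ implies $s^\star(x)\ge1$.

Let $w'$ be an independent copy of $w$, and set $\pi_0=\frac12\Pr{|A_K(w-w')|>2b}$. This is positive because $A_Kw$ has unbounded support. For every $z$,
\[
|A_K(w-w')|\le|A_K(z+w)|+|A_K(z+w')|,
\]
so a union bound gives $\Pr{|A_K(z+w)|>b}\ge\pi_0$. Apply this conditionally on $x_{k-1}$, with $z=Ax_{k-1}+Bu_{k-1}$, to obtain the first claim.

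At $x_k=0$ we have $u_k=0$ and $J_N^\star(0)=0$. The left-hand side of \eqref{eq:claim} is then $\tr(P\Gamma_w)+\E{G(w)}\ge\tr(P\Gamma_w)+\eta\pi_0$, while its right-hand side is $\tr(P\Gamma_w)$. \qed

\section{Proof of Theorem \ref{th:desc}}\label{app:desc}

Write $c_{0|k}=u_k-Kx_k$ and $e_k=x_k-y_k$. Then
\begin{equation}\label{eq:e}
e_0=x_0,\qquad e_{k+1}=A_Ke_k+Bc_{0|k}.
\end{equation}
In particular, $e_{k+1}$ is independent of $w_k$. By Lemma~\ref{lem:basic}(ii), $c_{0|k}$ and $e_k$ are uniformly bounded. Hence $x_k$ is bounded in mean square, and all expectations below are finite.

\medskip\noindent\textit{Descent.} Let $Z_k=G(x_{k+1})-G(x_k)+\|c_{0|k}\|_S^2$. Using the shifted plan in \eqref{eq:G}, together with \eqref{eq:shiftU}, gives
\begin{equation}\label{eq:Z}
Z_k\le\eta(|w_k|-\tau)_+ .
\end{equation}
By \eqref{eq:square},
\begin{equation}\label{eq:Pstep}
\E{\|x_{k+1}\|_P^2\,|\,x_k}=\|x_k\|_P^2-l(x_k,u_k)+\|c_{0|k}\|_S^2+\tr(P\Gamma_w).
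\end{equation}
Adding the conditional expectation of \eqref{eq:Z} to \eqref{eq:Pstep} proves \eqref{eq:desc}.

\medskip\noindent\textit{Convergence.} Set $T=T(\Delta)$, $G_k=\E{G(x_k)}$, $a_k=h\,\E{|e_k|^2}$ and $b_k=\E{\|c_{0|k}\|_S^2}$. The variable $y_k$ has the law of $\E{y_\infty\,|\,w_0,\dots,w_{k-1}}$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\E{(d(y_k)+\Delta)_+}\le T .
\end{equation}
Since $G(x_k)\ge\|c_{0|k}\|_S^2$, we have a second bound on $Z_k$:
\[
Z_k\le G(x_{k+1})\le\eta\big(d(y_{k+1})+|e_{k+1}|\big)_+ .
\]
Use this bound when $|e_{k+1}|\le\Delta$, and \eqref{eq:Z} otherwise. This gives
\[
Z_k\le\eta(d(y_{k+1})+\Delta)_++\eta(|w_k|-\tau)_+\frac{|e_{k+1}|^2}{\Delta^2}.
\]
The two random factors in the last term are independent. Taking expectations and using $\eta\nu/\Delta^2\le h/2$, we obtain
\begin{equation}\label{eq:Gk}
G_{k+1}\le G_k-b_k+\eta T+\tfrac12a_{k+1}.
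\end{equation}
From \eqref{eq:e} and convexity of the square, $|e_{k+1}|^2\le\lambda|e_k|^2+\beta^2\|c_{0|k}\|_S^2/(1-\lambda)$. Therefore
\begin{equation}\label{eq:ak}
a_{k+1}\le\lambda a_k+(1-\lambda)b_k .
\end{equation}
Eliminate $b_k$ between \eqref{eq:Gk} and \eqref{eq:ak}. Since $\frac1{1-\lambda}=\alpha+\frac12$, $\frac{\lambda}{1-\lambda}=\alpha-\frac12$ and $V_k=G_k+\alpha a_k$, the result is
\begin{equation}\label{eq:Vk}
V_{k+1}\le V_k-\tfrac12a_k+\eta T .
\end{equation}
Next, the inequality $(t-\Delta)_+\le t^2/(4\Delta)$ gives
\[
G(x_k)\le\eta(d(y_k)+|e_k|)_+\le\eta(d(y_k)+\Delta)_++\frac{\eta|e_k|^2}{4\Delta}.
\]
With \eqref{eq:jensen}, this yields $V_k\le\eta T+a_k/(2\mu)$. Substituting in \eqref{eq:Vk} gives $V_{k+1}\le(1-\mu)V_k+(1+\mu)\eta T$, and \eqref{eq:conv} follows by iteration.

\medskip\noindent\textit{Average cost.} Summing \eqref{eq:Vk} gives $\frac12\sum_{j\le k}a_j\le V_0+(k+1)\eta T$. Summing \eqref{eq:Gk} then gives $\sum_{j<k}b_j\le G_0+V_0+(2k+1)\eta T$. By \eqref{eq:Pstep},
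\[
\sum_{j<k}\E{l(x_j,u_j)}\le\|x_0\|_P^2+k\tr(P\Gamma_w)+\sum_{j<k}b_j,
\]
which proves \eqref{eq:avg}.

\medskip\noindent\textit{Lower bound.} Let $\psi=-\xi\Psi(0,0)/2>0$. If $y\notin(1+\xi)\Oc$, convexity gives
\[
0<\Psi\Big(\frac{y}{1+\xi},0\Big)\le\frac{\Psi(y,0)+\xi\Psi(0,0)}{1+\xi},
\]
so $\Psi(y,0)>2\psi$. Thus $y_k\notin(1+\xi)\Oc$ implies $|e_k|\ge\psi$ or $\Psi(x_k,0)\ge\psi$. In the latter case $s^\star(x_k)+L\|\cb^\star(x_k)\|\ge\psi$, and therefore
\[
G(x_k)\ge\underline G\doteq\min\{\psi^2/(4L^2),\ \eta\psi/2\}.
\]
By Markov's inequality,
\[
\Pr{y_k\notin(1+\xi)\Oc}\le\frac{G_k}{\underline G}+\frac{a_k}{h\psi^2}.
\]
Since $b_k\le G_k$, inequality \eqref{eq:ak} gives $\limsup a_k\le\limsup G_k$. The complement of $(1+\xi)\Oc$ is open and $y_k$ converges in law to $y_\infty$, so the lower limit of the left-hand side is at least $\Pr{y_\infty\notin(1+\xi)\Oc}$. This proves \eqref{eq:low} with $1/C_\xi=1/\underline G+1/(h\psi^2)$. \qed

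\section{Proof of Corollary \ref{cor:exp}}\label{app:exp}

Fix $\xi\in(0,1)$ and take $\Delta=\xi r$. For small $\sigma$, condition \eqref{eq:lmi} holds and $\Delta$ is admissible, because $\nu\to0$. The constants $\mu$ and $C_\xi$ do not depend on $\sigma$.

If $y\in(1-\xi)\Oc$, then by convexity $\Oc$ contains the ball of radius $\xi r$ around $y$, so $d(y)+\Delta\le0$. For any other $y$, we have $d(y)+\Delta\le|y|$ and $\frac12y^\top\Sigma^{-1}y\ge(1-\xi)^2I$. The variable $y_\infty^\top\Sigma^{-1}y_\infty$ has the law of $\sigma^2\chi_n^2$. Hence, for a constant $C$,
\[
T(\Delta)\le C\sigma\,\E{\chi_n\mathbf 1\{\sigma^2\chi_n^2\ge2(1-\xi)^2I\}}=\exp\Big(-\frac{(1-\xi)^2I+o(1)}{\sigma^2}\Big).
\]
Conversely, if $y\notin\Oc$, every sufficiently small ball around $(1+\xi)y$ lies outside $(1+\xi)\Oc$. Integrating the Gaussian density over such balls and optimizing over $y$ gives
\[
\liminf_{\sigma\to0}\sigma^2\log\Pr{y_\infty\notin(1+\xi)\Oc}\ge-(1+\xi)^2I .
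\]
Insert these estimates in \eqref{eq:conv} and \eqref{eq:low}, and let $\xi\to0$. Finally, $I>0$ because $\Oc$ contains a ball around the origin. \qed

\section{Proof of Lemma \ref{lem:queue}}\label{app:queue}

Consider the recursion with an arbitrary $t\in\R$ in place of $\tau$. For $q<t$,
\[
M_{j+1}-M_j\le(|w_j|-q)_+-(t-q)\mathbf 1\{M_{j+1}>0\}.
\]
Indeed, the left-hand side is at most $|w_j|-t$ if $M_{j+1}>0$, and is nonpositive otherwise. Summing gives
\begin{equation}\label{eq:count}
(t-q)\,\#\{j\in\N_1^k:M_j>0\}\le M_0+\sum_{j<k}(|w_j|-q)_+ .
\end{equation}
The strong law of large numbers, applied along a minimizing sequence of values of $q$, proves the almost sure bound.

By induction on $k\ge1$,
\[
M_k=\max\{0,Y_1(t),\dots,Y_{k-1}(t),Y_k(t)+\theta^kM_0\},\qquad Y_j(t)\doteq\sum_{i<j}\theta^i(|w_{k-1-i}|-t).
\]
Let $\mathcal A_k(t)$ be the event that $Y_j(t)>0$ for some $j\in\N_1^k$. The event $\mathcal A_{k+1}(t)$ contains the time shift of $\mathcal A_k(t)$, so $\Pr{\mathcal A_k(t)}$ is nondecreasing in $k$. For $M_0=0$, we have $\mathcal A_k(t)=\{M_k>0\}$. Taking expectations in \eqref{eq:count} shows that the Ces\`aro means of these probabilities are at most $p(t)$. By monotonicity, $\Pr{\mathcal A_k(t)}\le p(t)$ for every $k$ and $t$.

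Now take $t=\tau$ and any $M_0\ge0$. The formula for $M_k$ gives $\{M_k>\theta^kM_0\}\subseteq\mathcal A_k(\tau)$. Since $\sum_{i<j}\theta^i\ge1$, it also gives $\{M_k>0\}\subseteq\mathcal A_k(\tau-\theta^kM_0)$. \qed

\section{Proof of Theorem \ref{th:cc}}\label{app:cc}

Let $(\cb,s)$ be optimal at $x$, and let $x^+$ be the successor state under the disturbance $w$. We first show that, in each case,
\begin{equation}\label{eq:key}
\max\{D(x^+),\ g_x(x^+)-\delta\}\le(\theta D(x)+|w|-\tau)_+ .
\end{equation}

\noindent\textit{Case (a).} Minimality of the relaxation gives $s^\star(x^+)\le\Psi(x^+,\cb^+)_+$. Thus \eqref{eq:key} follows from \eqref{eq:shiftG}. Clearly $D(x)=0$ if $s=0$ is feasible at $x$.

\medskip\noindent\textit{Case (b).} We claim that every pair $(x',\cb')$ satisfies
\begin{equation}\label{eq:Jbar}
\Psi(x',\cb')\le\tau/\lambda\quad\Longrightarrow\quad\|\cb'\|^2\le\bar J .
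\end{equation}
For $\ell\ge1$ we have $\lambda^\ell\tau/\lambda\le\tau_\ell$. Hence the states of such a plan at stages $1,\dots,N$ lie in $\X$, and its inputs at stages $1,\dots,N-1$ lie in $\U$. Its first input satisfies $g_u(v_0)\le\tau/\lambda$. By convexity, $g_u(\lambda v_0)\le\tau-(1-\lambda)r\le0$, so $\lambda v_0\in\U$. The quadratic cost $\|x'\|_P^2+\|\cb'\|^2$ is therefore at most $\|x'\|_Q^2+\bar J$. Since $P\succeq Q$, \eqref{eq:Jbar} follows. In particular, if $s=0$ is feasible at $x$, then $G(x)\le\bar J$ and $D(x)=0$.

Set $a=\|\cb\|^2/\eta$, so that $D(x)=(a+s-\delta)_+$, and define
\[
\kappa=\frac{L\lambda\sqrt{\bar J}}{\tau},\qquad\theta=\frac{\lambda+\kappa}{1+\kappa}\in[\lambda,1).
\]
We next prove
\begin{equation}\label{eq:contr}
a+\lambda s-\delta\le\theta D(x).
\end{equation}
If $s<\tau/\lambda$, then $a\le\delta$ by \eqref{eq:Jbar}, and
\[
a+\lambda s-\delta=\lambda(a+s-\delta)+(1-\lambda)(a-\delta)\le\lambda D(x).
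\]
If $s\ge\tau/\lambda$, let $t=\tau/(\lambda s)\in(0,1]$. Convexity and $\Psi(0,0)<0$ give $\Psi(tx,t\cb)\le\tau/\lambda$, so $t\|\cb\|\le\sqrt{\bar J}$. Together with $\|\cb\|\le\eta L$, this gives $a\le L\|\cb\|\le\kappa s$. The inequality $a\le\kappa s$ is equivalent to $a+\lambda s\le\theta(a+s)$. Since $-\delta\le-\theta\delta$, \eqref{eq:contr} holds in this case too.

The shifted plan and \eqref{eq:shiftG} give
\[
G(x^+)/\eta-\delta\le a-\delta+(\lambda s+|w|-\tau)_+ .
\]
If $\lambda s+|w|\ge\tau$, the right-hand side is at most $\theta D(x)+|w|-\tau$, by \eqref{eq:contr}. Otherwise $s<\tau/\lambda$, and the right-hand side is $a-\delta\le0$. This bounds $D(x^+)$ as required. Finally, \eqref{eq:shiftG}, \eqref{eq:contr} and $a\ge0$ give $g_x(x^+)-\delta\le\theta D(x)+|w|-\tau$.

\medskip\noindent\textit{Case (c).} Here $r=r_x$, and the constraint at stage $1$ reads $|z_1|\le r-\tau+\lambda s$. Hence $g_x(x^+)=|x^+|-r\le\lambda s+|w|-\tau$. By Lemma~\ref{lem:basic}(ii),
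\begin{equation}\label{eq:sc}
s^\star(x^+)\le\dist(x^+,\Oc)\le(|x^+|-r)_+,
\end{equation}
and \eqref{eq:key} follows.

\medskip\noindent\textit{Probabilistic bounds.} The closed loop is a time-homogeneous Markov chain, so it suffices to consider $k=0$. Define $M_i$ as in Lemma~\ref{lem:queue}, with $M_0=D(x_0)$. In all cases $s^\star\le\delta+D$. Induction on \eqref{eq:key} therefore gives
\[
D(x_i)\le M_i,\qquad F_i\le\delta+M_i\qquad\text{for all }i\ge1 .
\]
Lemma~\ref{lem:queue} now yields \eqref{eq:cc1}, \eqref{eq:cc2} and \eqref{eq:cc4}. The inequality $\E{M_{i+1}}\le\theta\,\E{M_i}+\nu$ yields \eqref{eq:cc3}.

\medskip\noindent\textit{Inputs.} In Scheme G, the constraint at stage $0$ gives $g_u(u_k)\le s^\star(x_k)\le F_k$. In case (c), $F_k\le0$ implies $|x_k|\le r$. Then $u_k=Kx_k$, and $g_u(u_k)\le0$ by \eqref{eq:term}.

\medskip\noindent\textit{Proof of Remark~\ref{rem:c}.} If $\lambda|x|\le r-\tau$, then for every $\ell\ge1$,
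\[
\lambda^\ell|x|+\tau_\ell\le\lambda^{\ell-1}r+\tau_{\ell-1}\le r .
\]
Scheme U has no constraint at stage $0$, so such an $x$ belongs to $\Oc$, and $z_1=A_Kx$. For any other $x$, it follows that $s\le\dist(x,\Oc)\le|x|-(r-\tau)/\lambda$, whence $|z_1|\le r-\tau+\lambda s\le\lambda|x|$. In both cases,
\[
|x^+|-r\le\lambda(|x|-r)+|w|-(1-\lambda)r .
\]
This is \eqref{eq:key} for $D(x)=(|x|-r)_+$, with $(1-\lambda)r$ in place of $\tau$. By \eqref{eq:sc} we still have $s^\star\le D$, and the rest of the proof is unchanged. \qed

\section{Proof of Proposition \ref{prop:p}}\label{app:p}

Take $q=t/2$ in the definition of $p$. Since $(|w|-t/2)_+\le|w|^2/(2t)$, we get $p(t)\le\E{|w|^2}/t^2\le n(1-\lambda)^2/t^2$.

If $w$ is Gaussian, \eqref{eq:lmi} implies that $|w|$ is stochastically dominated by $(1-\lambda)\chi_n$. The density of $\chi_n$ is log-concave, and hence so is its tail $H(t)=\Pr{\chi_n>t}$ on $\R$. The tangent to $\log H$ at $\rho$ gives
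\[
H(t)\le H(\rho)\,\mathrm e^{-\zeta(t-\rho)}\quad\text{for all }t\in\R,\qquad\zeta=-H'(\rho)/H(\rho)>0 .
\]
Choosing $q=(1-\lambda)(\rho-1/\zeta)$, we obtain
\[
p(\tau)\le\zeta\int_{\rho-1/\zeta}^\infty H(t)\,dt\le\mathrm e\,H(\rho),
\]
as claimed. \qed

\end{document}
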